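\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Strong Consistency and Convergence Rates of Partitioning Classifiers for Approximate Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition-based index for approximate nearest neighbor (ANN) search can be viewed as a multilabel classifier. Hyv\"onen, J\"a\"asaari, and Roos showed that this classifier is consistent if the queries have a density and the cells shrink. They asked about strong consistency, about PCA trees and classification trees, and about faster than logarithmic rates. We answer all three questions. We give a condition for strong consistency that requires no density and is also necessary for unsupervised partitions. We prove that greedy classification trees and their forests, whose cells need not shrink, are strongly consistent for every corpus and every query distribution with a finite mean, even when fully grown. PCA, random projection, and $k$-d trees are strongly consistent for every query density. Under regularity conditions on the density, all these trees converge at a polynomial rate. For a density bounded above and below on a convex body in $\R^d$, a PCA tree built from $n$ queries with $L\le n/\log^2 n$ leaves has risk $O(L^{-1/d})$, which is minimax optimal among unsupervised partitions.
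\end{abstract}

\section{Introduction}

Space-partitioning trees answer a nearest neighbor query by routing it to a leaf and returning the candidates stored there. \citet{HJR22} observed that choosing these candidates is a multilabel classification problem, and proposed to solve it by thresholding label frequencies in the leaf. Their main theorem says that this \emph{natural classifier} is consistent when the query distribution has a density and the diameter of the query's cell tends to zero. They left three questions open: whether there is a condition for strong consistency, whether adaptive trees such as PCA trees and classification trees are consistent, and whether the risk can decay faster than logarithmically.

In this article, we answer these questions affirmatively. Classification trees call for a different approach, since they stop splitting pure nodes and so can violate the diameter condition. Their consistency comes from the fact that the sum of the $k$ nearest neighbors is a monotone map of the query. For PCA trees, the cells are polyhedra with data-dependent orientations. We control their size by a volume argument and their shape by Helly's theorem.

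After fixing notation (Sec.~\ref{sec:background}) and discussing earlier work (Sec.~\ref{sec:related}), we replace the diameter condition by a weaker one that is exact for unsupervised partitions (Sec.~\ref{sec:condition}). We then prove strong consistency of classification trees (Sec.~\ref{sec:cart}) and of PCA, random projection (RP), and $k$-d trees (Sec.~\ref{sec:median}). Finally, we derive polynomial rates for all of them (Sec.~\ref{sec:poly}) and the optimal rate for PCA trees (Sec.~\ref{sec:optimal}).

\section{Background and notation}
\label{sec:background}

\subsection{ANN search as multilabel classification}

Fix a corpus of distinct points $c_1,\dots,c_m\in\R^d$ and an integer $1\le k<m$. The \emph{label set} $S(x)$ consists of the indices of the $k$ corpus points closest to $x$ in Euclidean distance, with ties resolved in favor of the smaller index. We write $Y_j(x)=\one\{j\in S(x)\}$. Each \emph{class} $\{x:S(x)=S\}$ is an intersection of halfspaces, and hence convex.

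The query $X$ and the training points $X_1,\dots,X_n$, $n\ge2$, are independent with law $\mu$. The labeled training set is $D_n$, and $\mu_n$ is the empirical measure. Let $\Delta(x)$ be the distance from $x$ to the union of the hyperplanes that bisect pairs of corpus points. Then $\|x-x'\|<\Delta(x)$ implies $S(x')=S(x)$. A corpus is \emph{generic} if $\mu\{\Delta=0\}=0$. If $\mu$ has a density, every corpus is generic. For an arbitrary $\mu$, Lebesgue-almost every corpus is generic by Fubini's theorem.

We denote the closed ball by $B(x,r)$. The positive constants $c$ and $C$ may change from line to line, but never depend on $n$ or on the height of a tree.

\subsection{Partitioning classifiers}

A partitioning rule maps $D_n$, and possibly some independent randomness, to a partition of $\R^d$ into cells. It is \emph{unsupervised} if it uses neither the labels nor the corpus. Let $R(x)$ be the cell of $x$, and let $\hat\eta_j(x)$ be the proportion of training points in $R(x)$ that carry label $j$. We set $\hat\eta_j(x)=0$ if the cell is \emph{empty}, that is, contains no training points. The natural classifier with threshold $\tau\in[0,1)$ returns $\hat S(x)=\{j:\hat\eta_j(x)>\tau\}$. Its risk is
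\[
\risk(\tau)=P_D\{\hat S(X)\ne S(X)\},
\]
where $P_D$ and $E_D$ condition on $D_n$ and average over the query and the randomness of the rule. The classifier is \emph{consistent} if $\risk(\tau)\to0$ in probability, and \emph{strongly consistent} if $\risk(\tau)\to0$ almost surely. A \emph{forest} averages $\hat\eta_j$ over several runs of the rule on $D_n$ before thresholding.

\section{Related work}
\label{sec:related}

The closest work is that of \citet{HJR22}, who verify the diameter condition for the chronological $k$-d tree, which cycles through the coordinates. The journal version \citep{HJR24} also covers dense and sparse RP trees. For the chronological tree, \citet{BD26} bound the expected cell diameter by $O(L^{-1/d})$ for every density on the cube, and bound the aspect ratios of the cells for uniform data. \citet{KPW26} learn search trees from sampled queries in high dimension, assuming Gaussian-like marginals and the existence of a perfect balanced halfspace tree. The general strong consistency theorem of \citet{LN96} requires shrinking cells and $o(n)$ of them, which excludes fully grown median trees.

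For RP and PCA trees, \citet{DF08} and \citet{VKD09} bound the average diameter of the data in a cell in terms of intrinsic dimension. Their bounds on average diameter concern trees with additional spherical splits that remove outliers. \citet{DK10} prove an effective aspect ratio bound for a variant of the RP tree, and \citet{BPS25} show that shape regularity governs the rates of local regression. We treat trees with hyperplane splits only and bound the cells themselves, in terms of the ambient dimension. The potential in the proof of Lemma~\ref{lem:live}, the volume of a neighborhood of a convex set, has been used in contextual search by \citet{LPS21}.

Greedy trees have been analyzed under a weak learning hypothesis \citep{KM99}, for additive models \citep{SBV15,KT24}, and under a sufficient impurity decrease assumption \citep{CVFL22}. We borrow from this literature the level-by-level accounting of impurity and the device of integrating over split thresholds. The difference is that we derive the required lower bounds on the gain from the geometry of nearest neighbors. Lemma~\ref{lem:leaves} uses the observation of \citet{FI92} that an entropy-optimal threshold does not fall inside a run of equally labeled points.

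\section{Consistency of partitioning classifiers for ANN search}

We begin with arbitrary partitions, and then consider the two families of trees used by \citet{HJR22}.

\subsection{Necessary and sufficient condition for consistency}
\label{sec:condition}

Our starting point is the following result.

\begin{theorem}[\citealp{HJR22}, Theorem 2]
\label{thm:old}
Suppose that $\mu$ has a density and that no cell is empty. If $\diam R(X)\to0$ in probability, then the natural classifier is consistent for every $\tau\in[0,1)$.
\end{theorem}

The restriction on empty cells is implicit in the original statement. Some such restriction is needed: for uniform queries on $[0,1]$ and a grid of mesh $n^{-2}$, the query's cell is empty with probability tending to one.

Let $\zeta(x)$ be the proportion of training points in $R(x)$ whose label set differs from $S(x)$, with $\zeta(x)=1$ in an empty cell, and put $\zeta_n=E_D\zeta(X)$.

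\begin{lemma}
\label{lem:zeta}
For any partitioning rule, $\risk(0)=P_D\{\zeta(X)>0\}\ge\zeta_n$. For $\tau\in(0,1)$, we have $\risk(\tau)\le\risk(0)$ and
\[
\zeta_n-m\tau\le\risk(\tau)\le\frac{\zeta_n}{\min(\tau,1-\tau)}.
\]
The last upper bound also holds for a forest of any size.
\end{lemma}

\begin{proof}
We have $|\hat\eta_j(x)-Y_j(x)|\le\zeta(x)$ for all $j$. So $x$ is classified correctly if $\zeta(x)=0$ or $\zeta(x)<\min(\tau,1-\tau)$, and the upper bounds follow by Markov's inequality. For a forest, replace $\zeta$ by its average over the trees. Conversely, if $x$ is classified correctly, then its cell is nonempty and each label outside $S(x)$ has proportion at most $\tau$. Every label set other than $S(x)$ contains such a label, so $\zeta(x)\le m\tau$.
\end{proof}

Consequently, for $\tau\in(0,1)$, the consistency results and upper bounds below extend to forests of arbitrary size. We state them for a single partition.

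Let $r_{\max}(x)$ be the largest distance from $x$ to a training point in $R(x)$, and let $r_{\rm rnd}(x)$ be the distance to a uniformly drawn training point in $R(x)$. Both are infinite in an empty cell. In a nonempty cell, $r_{\rm rnd}(x)\le r_{\max}(x)\le\diam R(x)$, so the next theorem contains Theorem~\ref{thm:old}.

\begin{theorem}
\label{thm:criterion}
Let $\mu$ be arbitrary. The following statements hold if all limits are in probability, and also if all limits are almost sure.
\begin{enumerate}[(i)]
\item If $P_D\{r_{\max}(X)>\epsilon\}\to0$ for every $\epsilon>0$, then $\risk(\tau)\to0$ for all $\tau\in[0,1)$ whenever the corpus is generic.
\item If $P_D\{r_{\rm rnd}(X)>\epsilon\}\to0$ for every $\epsilon>0$, then $\risk(\tau)\to0$ for all $\tau\in(0,1)$ whenever the corpus is generic.
\item For an unsupervised rule, the hypothesis in each of (i) and (ii) is necessary for its conclusion to hold for all generic corpora.
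\end{enumerate}
\end{theorem}

\begin{proof}
By the definition of $\Delta$ and Lemma~\ref{lem:zeta},
\begin{equation}
\label{eq:margin}
\risk(0)\le\mu\{\Delta\le\epsilon\}+P_D\{r_{\max}(X)>\epsilon\},\qquad
\zeta_n\le\mu\{\Delta\le\epsilon\}+P_D\{r_{\rm rnd}(X)>\epsilon\}.
\end{equation}
For a generic corpus, $\mu\{\Delta\le\epsilon\}\to0$ as $\epsilon\to0$. This proves (i) and (ii).

For (iii), fix $\epsilon,M>0$. Choose a generic corpus such that every point of $B(0,M+\epsilon)$ has $k$ corpus points at distance less than $\epsilon/2$. Suppose that $\|x\|\le M$, $\|x-x'\|>\epsilon$, and $S(x')=S(x)$. By convexity of the classes, the point of the segment $[x,x']$ at distance $\epsilon$ from $x$ has the same neighbors as $x$. A common neighbor is then closer than $\epsilon/2$ to both, which is impossible. Hence
\[
P_D\{r_{\max}(X)>\epsilon\}\le P\{\|X\|>M\}+\risk(0),\qquad
P_D\{r_{\rm rnd}(X)>\epsilon\}\le P\{\|X\|>M\}+\zeta_n,
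\]
and $\zeta_n\le\risk(\tau)+m\tau$. The left-hand sides do not depend on the corpus. Let $n\to\infty$, then $\tau\to0$, and then $M\to\infty$, along countable sequences.
\end{proof}

\subsection{Consistency of classification trees}
\label{sec:cart}

A supervised partition can be consistent without being local. For example, if $d=1$ and $m=2$, a classification tree has at most two leaves. We therefore bound $\zeta_n$ directly.

For a probability measure $\nu$ on $\R^d$, draw $Z\sim\nu$ and then draw $J$ uniformly from $S(Z)$. With $\pi_j=\nu\{Y_j=1\}$, the \emph{impurity}
\[
H(\nu)=\frac1k\sum_{j=1}^m\pi_j\log\frac1{\pi_j}\in[0,\log m]
\]
is the entropy of $J$ minus $\log k$. The \emph{gain} of the split $A=\{x:x_i\le s\}$ is the mutual information
\[
I(J;\one_A(Z))=H(\nu)-\nu(A)H(\nu(\cdot\mid A))-\nu(A^c)H(\nu(\cdot\mid A^c)),
\]
and $I^*(\nu)$ is its supremum over $i$ and $s$. The \emph{minority fraction} is $e(\nu)=1-\max_S\nu\{x:S(x)=S\}$.

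Let $\nu_R$ be the empirical distribution of the training points in a node $R$. The \emph{classification tree} of height $\ell\le\infty$ is grown as follows. A node is a leaf if it is at level $\ell$ or is \emph{pure}, meaning that $e(\nu_R)=0$. Otherwise we draw $a$ of the $d$ coordinates at random, $1\le a\le d$, and take the split of largest gain for $\nu_R$ along these coordinates. If that gain is zero, we draw again. This is Algorithm~2 of \citet{HJR22}, except for the redrawing.\footnote{Lemma~\ref{lem:monotone}, with $M$ large, shows that an impure node has a split of positive gain, so the redrawing terminates. It never occurs if $a=d$. It almost surely never occurs if $\mu$ has a density: when the values of a coordinate are distinct, zero gain at all its thresholds forces all label sets to agree.} We write
\[
e_t=\sum_R\mu_n(R)e(\nu_R),
\]
where the sum is over the leaves of the tree truncated at level $t$. This sequence is nonincreasing.

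The first lemma shows that disagreement between labels forces a split of positive gain. The proofs of all remaining results are in Appendix~\ref{sec:proofs}.

\begin{lemma}
\label{lem:monotone}
The function $\psi(x,x')=\sum_j(Y_j(x)-Y_j(x'))\langle c_j,x-x'\rangle$ is positive if $S(x)\ne S(x')$, and zero otherwise. Put $b=\max_j\|c_j\|_\infty$ and $\varphi_M(x)=\sum_i(|x_i|-M)_+$. If $Z,Z'$ are independent with a law $\nu$ of finite mean, then for every $M>0$,
\[
E\psi(Z,Z')\le4bk\Big(dM\sqrt{I^*(\nu)}+\int\varphi_M\,d\nu\Big).
\]
\end{lemma}

The next two lemmas show that a tree whose top levels fit the data well cannot overfit further down.

\begin{lemma}
\label{lem:leaves}
For every training set and every finite $t\le\ell$, the classification tree has at most $2^t+6dne_t$ leaves.
\end{lemma}

\begin{lemma}
\label{lem:general}
There is $C=C(d,m)$ such that, for any $\mu$, with probability at least $1-n^{-2}$,
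\[
\zeta_n\le C\big(2^t/n+E_De_t\big)^{1/3}\quad\text{for all finite }t\le\ell.
\]
\end{lemma}

Together these give consistency without pruning, a minimum leaf size, or any smoothness of $\mu$.

\begin{theorem}
\label{thm:cart}
Let the corpus be arbitrary, and let $E\|X\|<\infty$. If $\ell\to\infty$ as $n\to\infty$, then the classification tree is strongly consistent for every $\tau\in(0,1)$. The fully grown tree ($\ell=\infty$) is strongly consistent for every $\tau\in[0,1)$.
\end{theorem}

\subsection{Consistency of PCA, RP, and $k$-d trees}
\label{sec:median}

A \emph{median tree} of height $\ell\le\log_2n$ splits each node above level $\ell$ by a hyperplane, so that the numbers of training points in the two children differ by at most one. A node $R$ at level $t$ thus satisfies
\begin{equation}
\label{eq:balance}
2^{-t-1}\le\mu_n(R)\le2^{-t+1}.
\end{equation}
Let $\Sigma_R$ be the covariance matrix of $\nu_R$, and let $\gamma,p\in(0,1]$ be constants. We call the tree \emph{$(\gamma,p)$-spread} if, given $D_n$ and the splits at the earlier levels, the unit normal $u$ chosen at $R$ satisfies
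\begin{equation}
\label{eq:spread}
u^\top\Sigma_Ru\ge\gamma\tr\Sigma_R
\end{equation}
with probability at least $p$. The PCA tree and the maximum-variance $k$-d tree are spread with $p=1$. Randomized $k$-d trees, dense and sparse RP trees, and sparse approximate PCA trees are spread with some $p>0$ (see Appendix~\ref{sec:structures}).

Fix $0<s\le M$. A node $R$ is \emph{tight} if $\tr\Sigma_R\le s^2$, and \emph{remote} if fewer than half of its training points lie in $B(0,M)$. It is \emph{live} if neither it nor any ancestor is tight or remote. The following bound holds however far away the outliers are, even though they may dictate the split directions.

\begin{lemma}
\label{lem:live}
In a $(\gamma,p)$-spread median tree, given $D_n$, the expected fraction of training points in live nodes at level $t\le\ell$ is at most
\[
2\Big(1-\frac p4\Big)^t\Big(\frac{21dM}{s\sqrt\gamma}\Big)^d.
\]
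\end{lemma}

As a result, no moment condition is needed.

\begin{theorem}
\label{thm:median}
Let $\mu$ have a density. For a $(\gamma,p)$-spread median tree or a chronological $k$-d tree with $\ell\to\infty$, we have $P_D\{\diam R(X)>\epsilon\}\to0$ almost surely for every $\epsilon>0$. Hence the tree is strongly consistent for every corpus and every $\tau\in[0,1)$.
\end{theorem}

\section{Convergence rates}

Routing a query takes at most $\ell$ steps. We now show that the risk decreases exponentially in $\ell$, up to a floor that is polynomially small in $n$.

\subsection{Polynomial rates}
\label{sec:poly}

For classification trees, the additional ingredient is that nearest neighbor labels satisfy a sufficient impurity decrease condition for the entropy.

\begin{lemma}
\label{lem:sid}
Let $\mu$ be supported on $[0,1]^d$ with a density between $1/\kappa$ and $\kappa$. There is $c=c(d,m,\kappa)>0$ such that $I^*(\nu)\ge cH(\nu)$ for every corpus and every $\nu=\mu(\cdot\mid R)$, where $R$ is an axis-parallel box of positive mass.
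\end{lemma}

\begin{theorem}
\label{thm:poly}
In each of the following cases there are $c,C>0$ such that, with probability at least $1-2n^{-2}$,
\[
\risk(\tau)\le C\big(2^{-c\ell}+n^{-c}\big).
\]
\begin{enumerate}[(i)]
\item The tree is a classification tree, $\mu$ is as in Lemma~\ref{lem:sid}, and $\tau\in(0,1)$. If $\ell=\infty$, then $\tau=0$ is also allowed.
\item The tree is a $(\gamma,p)$-spread median tree or a chronological $k$-d tree, $\mu$ has a bounded density, $E\|X\|^\alpha<\infty$ for some $\alpha>0$, and $\tau\in[0,1)$.
\end{enumerate}
\end{theorem}

\subsection{Optimal rate of PCA trees}
\label{sec:optimal}

To find the right exponent we must rule out elongated cells. A single cut can worsen the aspect ratio by a constant factor. The next lemma shows that these losses do not accumulate.

\begin{lemma}
\label{lem:helly}
Let $K_0\subset\R^d$ be a convex body containing a ball of radius $\rho\diam K_0$, and let $K_{i+1}=K_i\cap G_i$ for closed halfspaces $G_i$. Suppose that each $K_{i+1}$ contains a point at distance at least $\beta\diam K_i$ from the boundary of $G_i$, where $\beta>0$. Then every $K_t$ contains a ball of radius
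\[
\rho\Big(\frac\beta{1+\beta}\Big)^{d+1}\diam K_t.
\]
\end{lemma}

\begin{theorem}
\label{thm:optimal}
Let $\mu$ be supported on a convex body $\Omega$ with a density between $1/\kappa$ and $\kappa$. The constants below depend only on $d$, $\Omega$, $\kappa$, and, in (i), on $\gamma$.
\begin{enumerate}[(i)]
\item Consider a $(\gamma,1)$-spread median tree with $L=2^\ell$ leaves, such as the PCA tree, and put $h=\max\{1/L,(\log^2n)/n\}^{1/d}$. With probability at least $1-2n^{-2}$, every leaf satisfies $\diam(R\cap\Omega)\le Ch$, and
\[
\risk(\tau)\le Cm^2h\quad\text{for all corpora and all }\tau\in[0,1).
\]
\item For every $n$, every $m>k$, and every unsupervised rule with at most $L$ cells, there is a corpus of size $m$ such that $E\risk(\tau)\ge c\min(L,n)^{-1/d}$ for all $\tau\in[0,1)$.
\end{enumerate}
\end{theorem}

For fixed $m$, the bounds match up to a constant when $L\le n/\log^2n$, and up to a factor of order $(\log n)^{2/d}$ at all heights.

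\section{Conclusion}

We have characterized consistency and strong consistency of unsupervised partitioning classifiers for ANN search. We have also shown that the supervised and unsupervised trees of \citet{HJR22} are strongly consistent, with polynomial rates for regular densities. For PCA trees the rate is optimal among unsupervised partitions.

\paragraph{Limitations.} As in the original framework, the corpus and the dimension are fixed while $n$ grows, and our constants deteriorate rapidly with $d$. We do not analyze the heuristic of optimizing each split on a subsample of bounded size. The proof of Theorem~\ref{thm:cart} needs a tail condition. Indeed, three standard Cauchy variables can be coupled to have any constant sum of absolute value at most $(3\log2)/\pi$ \citep{PRWW19}. Mix the couplings with sums $\pm1/2$, and take the corpus $\pm(1,1,1)$. Then each coordinate is independent of the label, so $I^*(\mu)=0$.

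\paragraph{Future research directions.} It remains open whether fully grown classification trees are consistent for such heavy-tailed queries, and what the best exponent in Theorem~\ref{thm:poly}(i) is. It would also be useful to know the sharp dependence on $m$ when the corpus itself serves as the training set.

\appendix

\section{Proofs}
\label{sec:proofs}

We use two forms of the Vapnik--Chervonenkis inequality. Let $\mathcal A$ be a class of sets with shatter coefficients $s(\mathcal A,n)$. First \citep[Theorem~12.5]{DGL96},
\begin{equation}
\label{eq:vc}
P\Big\{\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|>u\Big\}\le8s(\mathcal A,n)\exp(-nu^2/32).
\end{equation}
Second \citep[Theorem~5.1]{BBL05}, put $\xi=4\log(4s(\mathcal A,2n)/\delta)/n$. Each of the inequalities $\mu(A)-\mu_n(A)\le\sqrt{\xi\mu(A)}$ and $\mu_n(A)-\mu(A)\le\sqrt{\xi\mu_n(A)}$ holds for all $A\in\mathcal A$ with probability at least $1-\delta$.

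We apply the second form to the class $\mathcal A_n$ of intersections of at most $\log_2n+2$ open or closed halfspaces, with or without a ball removed. Halfspaces and balls have VC dimension $d+1$, so $s(\mathcal A_n,2n)\le(2n+1)^{(d+1)(\log_2n+3)}$. Thus, for $\xi_n=C(d)(\log^2n)/n$, with probability at least $1-2n^{-2}$,
\begin{equation}
\label{eq:relative}
\mu(A)\le2\mu_n(A)+\xi_n\quad\text{and}\quad\mu_n(A)\le2\mu(A)+\xi_n\qquad\text{for all }A\in\mathcal A_n.
\end{equation}

We also need a standard fact. If a bounded convex set $K$ has width at least $w>0$ in the direction $u$, and $Q$ is a slab of width $s$ with normal $u$, then
\begin{equation}
\label{eq:slab}
\vol(K\cap Q)\le\frac{ds}{w}\vol K.
\end{equation}
Indeed, we may take $K$ closed. Let $v$ be the largest $(d-1)$-volume of a section orthogonal to $u$. The cones joining this section to the two extreme points of $K$ in the direction $u$ give $\vol K\ge vw/d$, whereas $\vol(K\cap Q)\le vs$.

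\subsection*{Proof of Lemma~\ref{lem:monotone}}

\begin{proof}
The set $S(x)$ indexes the $k$ largest of the affine functions $f_j(x)=\langle c_j,x\rangle-\|c_j\|^2/2$. Match the elements $j\in S(x)\setminus S(x')$ bijectively with the elements $j'\in S(x')\setminus S(x)$. Each pair contributes
\[
\langle c_j-c_{j'},x-x'\rangle=[f_j(x)-f_{j'}(x)]+[f_{j'}(x')-f_j(x')]
\]
to $\psi$. Both brackets are nonnegative. They cannot both vanish, since the tie rule would then give $j<j'$ and $j'<j$. This proves the first claim.

For a split $A$, the total variation distance between the law of $(J,\one_A(Z))$ and the product of its marginals is $k^{-1}\sum_j|\Cov(\one_A(Z),Y_j(Z))|$. By Pinsker's inequality,
\begin{equation}
\label{eq:pinsker}
\sum_j|\Cov(\one_A(Z),Y_j(Z))|\le k\sqrt{I^*(\nu)}.
\end{equation}
Write the $i$th coordinate of $Z$ as $Z_i=-M+\int_{-M}^M\one\{Z_i>s\}\,ds+W_i$, where $|W_i|=(|Z_i|-M)_+$. Since $\sum_jY_j=k$,
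\[
\sum_j|\Cov(Z_i,Y_j(Z))|\le2Mk\sqrt{I^*(\nu)}+2kE|W_i|.
\]
Now sum over $i$ and use $E\psi(Z,Z')=2\sum_{i,j}c_{ji}\Cov(Z_i,Y_j(Z))$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:leaves}}

\begin{proof}
Fix a node at level $t$, and let $S$ be its most frequent label set. Call its training points with other label sets \emph{minority points}, and let $q$ be their number. It suffices to show that the subtree rooted here has at most $6dq$ internal nodes. We may assume that $q\ge1$.

Each internal node is impure, so it contains a nonempty set of minority points. Any two of these sets are nested or disjoint, so at most $2q-1$ distinct sets occur. The internal nodes with a given minority set form a path. Each node of this path, except possibly the last, cuts off a nonempty set of points labeled $S$, along one of $d$ coordinates and on one of two sides.

We claim that no pair of a coordinate and a side repeats. Suppose that a node cuts off $A=\{x_i\le s\}$ and a later node cuts off $A'=\{x_i\le s'\}$; the other side is symmetric. Then $s'>s$. At the earlier node, $A$ and $A'\setminus A$ both contain training points, all labeled $S$. The split $A'$ at that node therefore has the same gain as the three-way split into $A$, $A'\setminus A$, and $(A')^c$. The set $(A')^c$ contains a point with a label outside $S$, so $J$ has different laws on the last two parts. By the chain rule for mutual information, $A'$ has strictly larger gain than $A$. This contradicts the choice of $A$.

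Hence there are at most $(2q-1)(2d+1)\le6dq$ internal nodes.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:general}}

\begin{proof}
Consider classifiers $g$ given by an axis-parallel tree with $L\le n$ leaves and a subset of $\{1,\dots,m\}$ at each leaf. On $n$ given points, $g$ is determined by the shape of the tree, the split coordinates, the subsets, and the number of points in each leaf. Indeed, these numbers tell how many points go left at each node, and this determines which points do. The error sets $\{x:g(x)\ne S(x)\}$ thus have shatter coefficient at most
\[
(4d2^m)^L\binom{n+L}{L}\le(Cn/L)^L.
\]
Apply \eqref{eq:vc} with failure probability $n^{-3}$ for each $L$, noting that $L(1+\log(n/L))\ge\log n$. With probability at least $1-n^{-2}$, the true error of every such $g$ exceeds its training error by at most
\[
C\sqrt{(L/n)(1+\log(n/L))}\le C(L/n)^{1/3}.
\]

The leaves of our tree are nonempty, so there are at most $n$ of them. Put $\theta=(2^t/n+E_De_t)^{1/2}$. We may assume that $\theta\le1$. On a leaf $R$, let $g$ return the most frequent label set if $e(\nu_R)\le\theta$, and the empty set otherwise. The training error of $g$ is at most $e_t/\theta$, and $\zeta(x)\le\theta+\one\{g(x)\ne S(x)\}$. Lemma~\ref{lem:leaves} and Jensen's inequality give
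\[
\zeta_n\le\theta+E_De_t/\theta+C(2^t/n+6dE_De_t)^{1/3}\le C\theta^{2/3}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cart}}

\begin{proof}
Put $H_t=\sum_R\mu_n(R)H(\nu_R)$ and $I_t=\sum_R\mu_n(R)I^*(\nu_R)$, summing over the leaves of the tree truncated at level $t$. At each node, the first draw contains a best coordinate with probability at least $1/d$. Hence
\begin{equation}
\label{eq:descent}
E_DH_{t+1}\le E_DH_t-E_DI_t/d\qquad(t<\ell).
\end{equation}
Fix an integer $T\ge1$, and let $n$ be so large that $\ell\ge T$. Summing \eqref{eq:descent} shows that $E_DI_t\le(d\log m)/T$ for some $t<T$.

Fix $\theta>0$. By inner regularity, we can choose a compact subset of each class so that their union $F$ has $\mu(F)\ge1-\theta$. On the product of two different subsets, $\psi$ is continuous and positive. So there is $\lambda>0$ such that $\psi(x,x')\ge\lambda$ whenever $x,x'\in F$ and $S(x)\ne S(x')$.

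Draw a leaf $R$ of the tree truncated at level $t$ with probability $\mu_n(R)$, and draw $Z,Z'$ independently from $\nu_R$. Both points have law $\mu_n$. Given the tree,
\[
e_T\le e_t\le P\{S(Z)\ne S(Z')\}\le2\mu_n(F^c)+E\psi(Z,Z')/\lambda.
\]
Applying Lemma~\ref{lem:monotone} in each node, and then Jensen's inequality, we get
\[
E_De_T\le2\mu_n(F^c)+\frac{4bk}{\lambda}\bigg(dM\sqrt{\frac{d\log m}{T}}+\int\varphi_M\,d\mu_n\bigg).
\]
By the strong law of large numbers, the right-hand side converges almost surely to the same expression with $\mu$ in place of $\mu_n$. Since $E\|X\|<\infty$, this limit is made arbitrarily small by choosing first $\theta$, then $M$, and then $T$. Lemma~\ref{lem:general} and the Borel--Cantelli lemma now give $\zeta_n\to0$ almost surely, and Lemma~\ref{lem:zeta} applies. If $\ell=\infty$, all leaves are pure, so $\zeta(x)\in\{0,1\}$ and $\risk(0)=\zeta_n$.
\end{proof}

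\subsection*{Proof of Lemma~\ref{lem:live}}

\begin{proof}
For a node $R$, put $K_R=\overline R\cap B(0,2M)$. We first show that if $R$ is live and $u$ satisfies \eqref{eq:spread}, then $K_R$ has width at least $w=s\sqrt{\gamma/6}$ in the direction $u$.

Let $Z\sim\nu_R$ and $\sigma^2=\tr\Sigma_R>s^2$. At least half of the node's points lie in $B(0,M)$, so one of these, say $z$, has $\|z-EZ\|^2\le2\sigma^2$. Then $E\|Z-z\|^2\le3\sigma^2$, and
\[
E\langle u,Z-z\rangle^2\ge\gamma\sigma^2\ge\frac\gamma6E\|Z-z\|^2+\frac\gamma2s^2.
\]
So some point $x$ of the node satisfies $\langle u,x-z\rangle^2\ge\frac\gamma6\|x-z\|^2+\frac\gamma2s^2$. If $\|x-z\|\le M$, then $x,z\in K_R$ and the width is at least $s\sqrt{\gamma/2}$. Otherwise, the initial part of the segment $[z,x]$ of length $M$ lies in $K_R$, and the width is at least $M\sqrt{\gamma/6}$. Both bounds are at least $w$.

Let $r=w/(4d)$ and $\Phi(R)=\vol(K_R+B(0,r))$. The enlarged sets of the two children lie inside that of $R$, so their potentials sum to at most $2\Phi(R)$. Moreover, they overlap only within distance $r$ of the splitting hyperplane. If $R$ is live and \eqref{eq:spread} holds, then \eqref{eq:slab} bounds the sum by $(1+2rd/w)\Phi(R)=\frac32\Phi(R)$. By induction, the expected total potential of the live nodes at level $t$ is at most $(2-p/2)^t\vol B(0,2M+r)$.

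Each live node has potential at least $\vol B(0,r)$. Their expected number is therefore at most $(2-p/2)^t(1+2M/r)^d$. The claim follows from \eqref{eq:balance} and $1+2M/r\le21dM/(s\sqrt\gamma)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:median}}

\begin{proof}
Assume \eqref{eq:relative}, which almost surely holds for all large $n$. Consider first a spread tree, and let $0<2\delta\le\epsilon\le M$, $0<s\le M$, and $t\le\ell$. Stop each path at its first tight or remote node, or at level $t$ if there is none by then. This gives a partition into at most $2^t$ cells. Call a stopping cell \emph{good} if it is tight and not remote, and let $z_R\in R$ be the mean of its training points.

Let $U$ be the union of the remote stopping cells, the live cells at level $t$, and the sets $R\setminus B(z_R,\delta)$ for good $R$. The first part has empirical mass at most $2\mu_n\{\|x\|>M\}\le4P\{\|X\|>M\}+2\xi_n$. The second is controlled by Lemma~\ref{lem:live}. The third has empirical mass at most $s^2/\delta^2$ by Chebyshev's inequality. Applying \eqref{eq:relative} to each piece gives $\mu(U)\le2\mu_n(U)+2^t\xi_n$.

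Let $W$ be the union of the sets $R\cap B(z_R,\delta)$ over the good cells with $\diam R>\epsilon$. For such a cell, the convex set $R\cap B(z_R,\epsilon/2)$ contains a segment of length $\epsilon/2$. So \eqref{eq:slab} gives
\[
\vol(R\cap B(z_R,\delta))\le\frac{4d\delta}{\epsilon}\vol(R\cap B(z_R,\epsilon/2)).
\]
As in the preceding proof, $\|z_R\|\le M+\sqrt2s$. The sets on the right are thus disjoint subsets of $B(0,3M)$, and $\vol W\le CM^d\delta/\epsilon$.

A query outside $U\cup W$ lies in a stopping cell of diameter at most $\epsilon$, which contains its leaf. With $\omega(v)=\sup\{\mu(A):\vol A\le v\}$, we obtain
\begin{equation}
\label{eq:diam}
P_D\{\diam R(X)>\epsilon\}\le C\Big(P\{\|X\|>M\}+\Big(1-\frac p4\Big)^t\frac{M^d}{s^d}+\frac{s^2}{\delta^2}+2^t\xi_n\Big)+\omega\Big(\frac{CM^d\delta}{\epsilon}\Big),
\end{equation}
where $C=C(d,\gamma)$. Since $\mu$ has a density, $\omega(v)\to0$ as $v\to0$. Choosing $M$, $\delta$, $s$, and $t$ in this order makes the limit of the right-hand side as $n\to\infty$ arbitrarily small.

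For the chronological tree we use Lemmas~1 and~2 of \citet{HJR22}. They state that at most $4d\,2^{t-t/d}$ cells at level $t$ cross the boundary of $[-M,M]^d$, and that, in each coordinate, the side lengths of the cells inside this cube sum to at most $4M2^{t-t/d}$. So at most $C(M/\epsilon)2^{t-t/d}$ cells meet the cube and have diameter greater than $\epsilon$. By \eqref{eq:balance} and \eqref{eq:relative},
\begin{equation}
\label{eq:chrono}
P_D\{\diam R(X)>\epsilon\}\le P\{\|X\|>M\}+C(M/\epsilon)2^{-t/d}+2^t\xi_n,
\end{equation}
and we choose $M$ and then $t$. In both cases the leaves are nonempty, so Theorem~\ref{thm:criterion}(i) applies.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sid}}

\begin{proof}
Rescale the coordinates so that $R\cap[0,1]^d$ becomes the unit cube. Then $\nu$ has a density between $\kappa^{-2}$ and $\kappa^2$, and the label set indexes the $k$ largest of $m$ distinct affine functions $f_j$. We prove the inequality for all such configurations. Put $\epsilon=e(\nu)$. If $\epsilon=0$, then $H(\nu)=0$.

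\emph{Small minority.} Let $S$ be the most probable label set. Then $\pi_j\ge1-\epsilon$ for $j\in S$, and $\pi_j\le\epsilon$ otherwise. So $H(\nu)\le m\epsilon\log(1/\epsilon)$ when $\epsilon\le1/3$.

There are $j\in S$ and $j'\notin S$ such that $F=\{Y_{j'}=1,\,Y_j=0\}$ has $\nu(F)\ge\epsilon/m^2$. Let $G\supset F$ be the part of the cube where $j'$ is ranked before $j$. It is cut out by a halfspace and is disjoint from the class of $S$, so $\vol G\le\kappa^2\epsilon$. Reflect the coordinates so that the outer normal of this halfspace has nonnegative entries, and put $h_i=\sup_{x\in G}x_i$. The closure of $G$ contains the simplex with a vertex at the origin and edges of lengths $h_i$ along the axes. Hence $h_i\le(d!\,\kappa^2\epsilon)^{1/d}$ for some $i$. The split $A=\{x_i\le h_i\}$ contains $F$ and has $\nu(A)\le C\epsilon^{1/d}$.

The gain of $A$ is the average over $J$ of the Kullback--Leibler divergence between Bernoulli laws with parameters $P\{Z\in A\mid J\}$ and $\nu(A)$. For parameters $u$ and $v$, this divergence is nonnegative and at least $u\log(1/v)-\log2$. Keeping only the term $J=j'$ gives
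\[
I^*(\nu)\ge\frac{\epsilon}{km^2}\log\frac1{\nu(A)}-\epsilon\ge c\,\epsilon\log\frac1\epsilon\ge\frac cmH(\nu),
\]
provided that $\epsilon\le\epsilon_0$ for a suitable $\epsilon_0=\epsilon_0(d,m,\kappa)>0$.

\emph{Large minority.} Since $H\le\log m$, it remains to bound $I^*$ away from zero when $\epsilon\ge\epsilon_0$. Suppose that $I^*\to0$ along a sequence of such configurations. Pass to a subsequence along which the law of $(Z,Y(Z))$ converges weakly on $[0,1]^d\times\{0,1\}^m$, and denote the limit by $(Z,Y)$. Then $Z$ has full support in the cube, and $Y$ is not almost surely constant. Integrating \eqref{eq:pinsker} over thresholds and passing to the limit gives $\Cov(Z_i,Y_j)=0$ for all $i,j$.

Let $V$ be the set of indices $j$ for which $Y_j$ is not almost surely constant. Then $k'=\sum_{j\in V}Y_j$ is almost surely constant, and $0<k'<|V|$. In each configuration, subtract $f_{j_0}$ from all $f_j$, $j\in V$, for a fixed $j_0\in V$. Then scale these functions by a common positive factor so that their largest coefficient has absolute value one. This preserves their ranking. Along a further subsequence, they converge to affine functions $g_j$, $j\in V$, that are not all identical.

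For $j,j'\in V$, the identity $E[Y_j(1-Y_{j'})(f_{j'}(Z)-f_j(Z))_+]=0$ passes to the limit. Thus, almost surely, $Y$ selects $k'$ largest values among $g_j(Z)$, $j\in V$. Put $g_y=\sum_{j\in V}y_jg_j$ for $y\in\{0,1\}^m$, and let $Y'$ be a copy of $Y$ independent of $(Z,Y)$. Then $g_Y(Z)\ge g_{Y'}(Z)$ almost surely, whereas
\[
E[g_Y(Z)-g_{Y'}(Z)]=\sum_{j\in V}\Cov(Y_j,g_j(Z))=0.
\]
So every $y$ with $P\{Y=y\}>0$ selects $k'$ largest values at almost every point, and by continuity at every point of the cube. Each $j\in V$ is selected by one such $y$ and omitted by another. Hence $g_j(x)$ equals the $k'$th largest value for every $x$ in the cube. The functions $g_j$ are then all identical, a contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
(i) For a box $R$, put $v_j=\mu(R\cap\{Y_j=1\})$, so that $\mu(R)=\sum_jv_j/k$, and
\[
\Psi(R)=\mu(R)H(\mu(\cdot\mid R))=\mu(R)\log\mu(R)-\frac1k\sum_jv_j\log v_j,
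\]
with $\Psi(R)=0$ for a null box. Define $\Psi_n$ in the same way from $\mu_n$. By \eqref{eq:vc}, with probability at least $1-n^{-2}$, all $v_j$ are within $C\sqrt{(\log n)/n}$ of their empirical values, uniformly over boxes. By the modulus of continuity of $v\log v$, we then have $\sup_R|\Psi_n(R)-\Psi(R)|\le Cn^{-1/3}$.

The gain of a split $A$, multiplied by the mass of $R$, is $\Psi(R)-\Psi(R\cap A)-\Psi(R\setminus A)$, and likewise for $\mu_n$. Lemma~\ref{lem:sid} therefore gives $I_t\ge cH_t-C2^tn^{-1/3}$, where we may take $c<1$. By \eqref{eq:descent},
\[
E_DH_t\le(1-c/d)^t\log m+C2^tn^{-1/3}\qquad(t\le\ell).
\]
For independent $Z,Z'\sim\nu$, we have $kH(\nu)\ge\sum_j\pi_j(1-\pi_j)=E|S(Z)\setminus S(Z')|\ge e(\nu)$. So $e_t\le kH_t$. Lemma~\ref{lem:general} with $t=\min(\ell,\lfloor\frac16\log_2n\rfloor)$ gives $\zeta_n\le C(2^{-c\ell}+n^{-c})$. We conclude by Lemma~\ref{lem:zeta}, and by $\risk(0)=\zeta_n$ when $\ell=\infty$.

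(ii) Assume \eqref{eq:relative}. For a small constant $\theta>0$, set
\[
M=2^{\theta\ell},\quad\epsilon=M^{-d},\quad\delta=M^{-2d-1},\quad s=M^{-2d-2},\quad t=\lfloor\ell/2\rfloor.
\]
We may assume that $M\ge2$, as the claim is trivial for bounded $\ell$. The assumptions on $\mu$ give $P\{\|X\|>M\}\le CM^{-\alpha}$, $\omega(v)\le Cv$, and $\mu\{\Delta\le\epsilon\}\le C(M^{-\alpha}+M^{d-1}\epsilon)$. Also $2^t\xi_n\le\sqrt n\,\xi_n\le Cn^{-1/3}$. For a spread tree, \eqref{eq:margin} and \eqref{eq:diam} now yield
\[
\risk(\tau)\le C\big(M^{-\alpha}+M^{-1}+(1-p/4)^tM^{d(2d+3)}+n^{-1/3}\big).
\]
For the chronological tree, \eqref{eq:chrono} replaces the third term by $2^{-t/d}M^{d+1}$. In both cases this term decays exponentially in $\ell$ if $\theta$ is small enough.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:helly}}

\begin{proof}
Let $s_i$ be the signed distance to the boundary of $G_i$, so that $G_i=\{s_i\ge0\}$. Put $\delta_i=\diam K_i$, $\delta=\delta_t$, and $\lambda=\beta/(1+\beta)$, and fix $x\in K_t$. We claim that for any $i_1<\dots<i_q<t$, the convex set
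\[
Q_q=B(x,\delta)\cap K_0\cap G_{i_1}\cap\dots\cap G_{i_q}
\]
contains a ball of radius $\rho\lambda^q\delta$.

For $q=0$, such a ball lies in $x+(\delta/\delta_0)(K_0-x)\subset Q_0$. For the induction step, let $B'\subset Q_{q-1}$ be the ball already found, and put $i=i_q$. Choose $x'\in K_{i+1}$ with $s_i(x')\ge\beta\delta_i$, and let $y=x+(\delta/\delta_i)(x'-x)$. Then $y\in K_i\cap B(x,\delta)\subset Q_{q-1}$. Since $s_i(x)\ge0$, we have $s_i(y)\ge\beta\delta$, and $s_i\ge-\delta$ on $B'$. The ball $(1-\lambda)y+\lambda B'$ lies in $Q_{q-1}$, and on it $s_i\ge(1-\lambda)\beta\delta-\lambda\delta=0$. This proves the claim.

Let $r=\rho\lambda^{d+1}\delta$. Consider the convex sets $\{z:B(z,r)\subset K_0\}$ and $\{s_i\ge r\}$ for $i<t$. By the claim, any $d+1$ or fewer of them have a common point. By Helly's theorem they all have a common point $z$, and $B(z,r)\subset K_t$.
\end{proof}

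\subsection*{Proof of Theorem~\ref{thm:optimal}}

\begin{proof}
(i) Assume \eqref{eq:relative}. Let $t\le\ell$ be the largest level with $2^{-t}\ge16\xi_n$. If there is no such level, then $n$ is bounded and the claim is trivial. Let $R$ be a node at level at most $t$, and put $K=\overline R\cap\Omega$. By \eqref{eq:balance}, $\mu_n(R)\ge8\xi_n$. In particular $\mu(R)>0$, so $K$ is a convex body. Write $w_v$ for its width in the direction $v$, and put $\theta=1/(40\kappa^2d)$. For any slab $Q$ with normal $v$ and width $\theta w_v$, \eqref{eq:slab} and \eqref{eq:relative} give
\begin{equation}
\label{eq:quarter}
\mu_n(R\cap Q)\le2\kappa^2d\theta\,\mu(R)+\xi_n\le\frac{2\mu_n(R)+\xi_n}{20}+\xi_n\le\frac{\mu_n(R)}4.
\end{equation}

Take $v$ along a diameter of $K$, and center $Q$ at the mean of $\nu_R$. Then \eqref{eq:quarter} gives $\tr\Sigma_R\ge\frac34(\theta\diam K/2)^2\ge(\theta\diam K/4)^2$. If $R$ is split with normal $u$, it follows from \eqref{eq:spread} that
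\[
w_u\ge2\sqrt{u^\top\Sigma_Ru}\ge\tfrac12\sqrt\gamma\,\theta\diam K.
\]
Each child receives at least a third of the points. By \eqref{eq:quarter}, applied to the slab adjacent to the splitting hyperplane on that child's side, one of these points is at distance at least $\theta w_u$ from the hyperplane.

Lemma~\ref{lem:helly} thus applies along every path down to level $t$, with $K_0=\Omega$ and $\beta=\sqrt\gamma\,\theta^2/2$. For every node at level $t$ we obtain
\[
(\diam K)^d\le C\vol K\le C\mu(R)\le C2^{-t}\le C\max(2^{-\ell},32\xi_n).
\]
Each leaf lies in such a node, so $r_{\max}\le Ch$ on $\Omega$. There are fewer than $m^2$ bisectors, so $\mu\{\Delta\le\epsilon\}\le Cm^2\epsilon$ for all $\epsilon>0$. The risk bound follows from \eqref{eq:margin} and Lemma~\ref{lem:zeta}.

(ii) Merge all the empty cells into one. This does not change the classifier, and leaves at most $L'=\min(L,n+1)$ cells. Given the partition and $X$, draw $X'$ from $\mu(\cdot\mid R(X))$. Given the training set and the partition, $X'$ has law $\mu$, and $\hat S(X')=\hat S(X)$. Hence, for every corpus and every $\tau$,
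\[
P\{S(X)\ne S(X')\}\le2E\risk(\tau).
\]
The law of $(X,X')$ does not depend on the corpus. Summing over the cells of positive mass,
\[
P\{\|X-X'\|\le r\}=E\sum_R\frac1{\mu(R)}\int_R\mu(R\cap B(x,r))\,d\mu(x)\le L'\kappa\vol B(0,r).
\]
Choosing $r$ so that the right-hand side is $1/2$ shows that $E\|X-X'\|\ge c(L')^{-1/d}$.

Let $\Omega\subset[-M,M]^d$. A hyperplane $\{x_i=s\}$, with $i$ and $s\in[-M,M]$ chosen uniformly, separates $x,x'\in\Omega$ with probability $\|x-x'\|_1/(2dM)$. So some fixed hyperplane of this form separates $X$ and $X'$ with probability at least $c(L')^{-1/d}$. Place $k-1$ corpus points in $\Omega$, two distant points with this hyperplane as their bisector, and the remaining $m-k-1$ points much farther away. Points of $\Omega$ on opposite sides of the hyperplane then have different label sets, which proves the bound.
\end{proof}

\section{Data structures}
\label{sec:structures}

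We verify \eqref{eq:spread} for the trees named in Sec.~\ref{sec:median}, as defined in Appendix~C of \citet{HJR22}. When $\mu$ has a density, the training points are almost surely distinct. A tie between projections at the median, should one occur, is resolved by tilting the normal slightly. This costs at most a factor of two in the values of $\gamma$ below.

\paragraph{PCA and $k$-d trees.} The largest eigenvalue and the largest diagonal entry of $\Sigma_R$ are both at least $\tr\Sigma_R/d$. So the PCA tree and the maximum-variance $k$-d tree are $(1/d,1)$-spread. The randomized $k$-d tree draws uniformly among the $o$ coordinates of highest variance, and is $(1/d,1/o)$-spread.

\paragraph{RP trees.} These draw a nonempty set $V$ of coordinates (all of them in the dense case), and then a uniform unit vector $u\in\R^V$. Let $p_0>0$ be the probability that a given coordinate belongs to $V$. If a coordinate of highest variance does, then the restriction $\Sigma_V$ of $\Sigma_R$ to $V$ has a unit eigenvector $v$ with eigenvalue at least $\tr\Sigma_R/d$. We have $E\langle u,v\rangle^2=1/|V|$ and $E\langle u,v\rangle^4\le3/|V|^2$. The Paley--Zygmund inequality gives $P\{\langle u,v\rangle^2\ge1/(2d)\}\ge1/12$, so the tree is $(1/(2d^2),p_0/12)$-spread.

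\paragraph{Sparse approximate PCA trees.} These start from such a pair $(V,u)$. They then repeatedly multiply $u$ by the identity plus a nonnegative multiple of a positive power of $\Sigma_V$, and normalize. The quantity $u^\top\Sigma_Vu$ is a weighted average of the eigenvalues. Each step multiplies the weights by a positive nondecreasing function of the eigenvalue, which cannot decrease the average. The constants for RP trees therefore apply after any number of iterations.

\end{document}
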